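\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\KL}{\mathrm{KL}}

\title{One Induced Tree per Instance: The Gap Between Hard and Soft
Parameter Learning in Sum-Product Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sum-product network (SPN) assigns to each training instance the total weight of possibly exponentially many induced trees. We ask how much of the optimal likelihood survives when every instance may use only one of them, as in hard EM. For two distinct instances nothing is lost. Unless one tree accepts both, the network obeys a sharp inequality $\Pr(\bx)^{1/d}+\Pr(\bx')^{1/d}\le 1$, where the integer $d$ is determined by its induced trees. This gives the exact value of the nonconvex maximum likelihood problem, and shows that the problem is NP-hard to approximate already on two instances. For $m$ instances, we give a linear-time rounding procedure that multiplies the negative log-likelihood by at most $10(1+\log m)$ in expectation, whatever the size, depth and dimension of the network. We also construct networks on which a factor $\Omega(\log m)$ is unavoidable. The upper bound rests on a concentration inequality that does not depend on the number of sum nodes.
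\end{abstract}

\section{Introduction}
Sum-product networks (SPNs) are deep probabilistic models in which marginal probabilities can be computed in one pass~\citep{poon}. \citet{zhao} described an SPN as a mixture of its \emph{induced trees}, and used this description to write maximum likelihood estimation (MLE) as a signomial program with one monomial per tree. Their concave-convex procedure (CCCP), which coincides with EM, spreads each training instance over all the trees that can generate it. They display the program for a single instance. In that case the mixture is not needed at the optimum, since all the weight can be put on one tree. This suggests a question: \emph{how many instances does it take before the sum over induced trees is worth more than one tree per instance, and how much more can it be worth?}

One tree per instance is what hard EM, or Viterbi training, optimizes~\citep{poon}. It costs nothing on selective networks, where a fully observed instance has only one tree to begin with~\citep{selective}. For other latent variable models, \citet{merhav} bounded the additive difference between the hard and soft objectives, \citet{kearns} compared the two assignment rules for mixtures, and \citet{allah} analyzed an exactly solvable hidden Markov model. The only general bound we know for SPNs comes from counting: the largest of $\tau_\cS$ monomials is at least their average, so at most $\log\tau_\cS$ is lost per instance, where $\tau_\cS$ is the number of induced trees. This bound grows with the network even when the optimal loss does not.

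In this paper we determine, up to a constant factor, the worst ratio between the two optimal losses on a given network. It equals $1$ for two distinct instances and is $\Theta(\log m)$ for $m$ instances. For two instances we find the whole Pareto frontier of their probabilities. It is always the frontier of a product of $d$ Bernoulli variables, for an integer $d$. The closest identity we know is due to \citet{tuffley}, who expressed the maximum likelihood of one character on a phylogenetic tree through its parsimony score. Our formula implies that MLE is NP-hard to approximate on two instances. Hardness of training is known for probabilistic automata~\citep{abe} and for Viterbi training of grammars~\citep{cohen}. In those models one derivation can use a parameter many times, which decomposability forbids.

For $m$ instances we sample one default child at each sum node and let each instance depart from the defaults as rarely as it can. Sharing randomness to make a latent variable a function of the data is the idea behind the strong functional representation lemma~\citep{li}, but applying that lemma node by node incurs an overhead at every node. Marton's inequality~\citep{marton} bounds the expected number of departures by $\sqrt{(M/2)\log(1/\Pr(\bx))}$ in a network with $M$ sum nodes. Our main technical result is the bound $10\log(1/\Pr(\bx))$, in which $M$ does not appear. For coalescing random walks on the line, the corresponding count is the web distance studied by \citet{veto}. Our bound holds on every directed acyclic graph (DAG), and in the presence of product nodes.

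\section{Background}
\subsection{Sum-Product Networks and Induced Trees}
An SPN $\cS$ over Boolean variables $X_1,\dots,X_N$ is a rooted DAG of sum nodes, product nodes and indicator leaves. The \emph{scope} of a node is the set of variables below it. All our networks are \emph{complete} (the children of a sum node have equal scopes) and \emph{decomposable} (the children of a product node have disjoint scopes). Product nodes have at least two children. A \emph{Bernoulli node} is a sum of the two indicators of one variable. We call $\cS$ \emph{tree-shaped} if only leaves may have several parents. We write $|\cS|$ for the number of edges and $D$ for the number of edges that leave sum nodes.

These $D$ edges carry weights $\bw\ge0$ that add up to one at each sum node. This normalization loses no generality~\citep{peharz,bn}. An \emph{induced tree} is obtained by starting at the root and keeping one outgoing edge of each sum node reached and all outgoing edges of each product node reached. The result is a tree~\citep[Thm.~1]{zhao}. Its weight $\bw(\cT)$ is the product of the weights of its edges.

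An \emph{instance} is a vector $\bx\in\{0,1,*\}^N$, where a missing entry $*$ sets both indicators of the variable to one. It is \emph{fully observed} if no entry is missing. A tree \emph{accepts} $\bx$ if all its leaves equal one on $\bx$. We only consider instances that some tree accepts. By~\citep[Thms.~2 and 4]{zhao},
\[
\Pr(\bx|\bw)=\sum_{\cT\text{ accepts }\bx}\bw(\cT).
\]
Suppose this probability is positive, and let $f_v$ be the value of node $v$ on $\bx$. The \emph{posterior tree} is sampled from the root downwards with the weights $\tilde w_{vc}=w_{vc}f_c/f_v$. It accepts $\bx$, and the ratios telescope to $\tilde\bw(\cT)=\bw(\cT)/\Pr(\bx|\bw)$. Taking logarithms, which are natural throughout, gives
\begin{equation}
\label{eq:chain}
\log\frac1{\Pr(\bx|\bw)}=\EE\sum_{\text{sum nodes }v\in\cT}\kappa_v,
\qquad \kappa_v\triangleq\sum_c\tilde w_{vc}\log\frac{\tilde w_{vc}}{w_{vc}}\ge0 .
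\end{equation}

\subsection{Soft and Hard Objectives}
For instances $\bx_1,\dots,\bx_m$, not necessarily distinct, the \emph{soft} and \emph{hard} losses are
\[
L(\bw)=-\sum_{i=1}^m\log\sum_{\cT\text{ accepts }\bx_i}\bw(\cT),
\qquad
H(\bw)=-\sum_{i=1}^m\log\max_{\cT\text{ accepts }\bx_i}\bw(\cT).
\]
CCCP decreases $L$ and hard EM decreases $H$. Let $L^*\le H^*$ be their global minima. Suppose that each instance is given an accepting tree, and let $n_v$ and $n_e$ count the trees that contain node $v$ and edge $e$. The best weights for these trees are the frequencies $n_e/n_v$. Hence $H^*$ is the minimum, over all such choices of trees, of
\begin{equation}
\label{eq:cost}
\sum_{\text{sum nodes }v}\ \sum_{e\text{ leaving }v}n_e\log\frac{n_v}{n_e}.
\end{equation}
A node whose only nonzero counts are $a$ and $b$ contributes
\[
h(a,b)\triangleq(a+b)\log(a+b)-a\log a-b\log b .
\]
The function $h$ is concave, and nondecreasing in each argument.

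\section{One Induced Tree per Instance}
In this section we first solve the case of two instances and then bound the gap in general. All proofs are given in the appendix.

\subsection{Two Instances}
\begin{definition}[Split number]
Two induced trees \emph{split} at a sum node if both contain it and they leave it by different edges. The \emph{split number} $d_\cS(\bx,\bx')$ is the least number of splits between a tree that accepts $\bx$ and a tree that accepts $\bx'$.
\end{definition}

\begin{restatable}{theorem}{thmtwo}
\label{thm:two}
Let $d=d_\cS(\bx,\bx')$. If the data consist of $a$ copies of $\bx$ and $b$ copies of $\bx'$, then
\[
L^*=H^*=d\cdot h(a,b).
\]
Moreover, if $d\ge1$, then all weights $\bw$ satisfy
\begin{equation}
\label{eq:law}
\Pr(\bx|\bw)^{1/d}+\Pr(\bx'|\bw)^{1/d}\le1,
\end{equation}
and for each $t\in[0,1]$ some weights give the two probabilities $t^d$ and $(1-t)^d$.
\end{restatable}

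\noindent\textbf{Remark.} For a product of $d$ Bernoulli nodes, (\ref{eq:law}) follows from the AM--GM inequality. The theorem says that no amount of mixing or sharing produces any other frontier. In particular, the maximum likelihood of a data set of size two is always a power of $1/4$. The region (\ref{eq:law}) is not convex for $d\ge2$, so a direct induction fails at sum nodes. We instead couple the two posteriors after rescaling one of them, and integrate over the scale.

\medskip
The formula also determines how hard the two-instance problem is.

\begin{restatable}{theorem}{thmhard}
\label{thm:hard}
(i) For each $\epsilon>0$, given an SPN of constant height and the data set $\{0^N,1^N\}$, it is NP-hard to distinguish $L^*=2\log2$ from $L^*\ge N^{1-\epsilon}$.
(ii) Suppose that product nodes with the same scope partition it in the same way. Then globally optimal weights for any data set with two distinct instances can be computed in polynomial time.
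\end{restatable}

\subsection{Repairing a Random Default}
\begin{definition}[Default]
A \emph{default} $\omega$ selects one child $\omega(v)$ at every sum node $v$. A tree \emph{departs} from $\omega$ at $v$ if it contains $v$ and chooses another child there. Let $\Delta(\bx,\omega)$ be the least number of departures of a tree that accepts $\bx$. We write $\omega\sim\bw$ if the children are selected independently according to the weights.
\end{definition}

A default is a joint state of the hidden variables in the Bayesian network of \citet{bn}. The defaults whose own induced tree accepts $\bx$ form an event of probability $\Pr(\bx|\bw)$, and $\Delta(\bx,\omega)$ is the Hamming distance from $\omega$ to this event. For a general event of probability $1/2$ on $M$ independent variables, the expected distance can be of order $\sqrt M$. Events defined by SPNs are much closer.

\begin{restatable}{theorem}{thmrepair}
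\label{thm:repair}
Let $\omega\sim\bw$ and $\lambda=\log(1/\Pr(\bx|\bw))<\infty$. Then
\[
\EE\,\Delta(\bx,\omega)\le10\lambda .
\]
If $\cS$ is tree-shaped, then $\Delta(\bx,\omega)$ is stochastically dominated by a Poisson variable with mean $\lambda$.
\end{restatable}

\noindent\textbf{Remark.} The tree-shaped case is a short induction, because the children of a sum node have independent repair costs. In a DAG these costs are correlated. We expose the nodes in order of increasing repair cost, and show by a martingale argument that each further departure makes steady progress in log-probability along a path. We then cut a posterior tree into paths. Only $O(\lambda)$ of them need attention on average, however many product nodes the tree has.

\subsection{Rounding}
Given any weights $\bw$, for example the output of CCCP, we round them as follows.
\begin{enumerate}
\item Sample one default $\omega\sim\bw$, shared by all instances.
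\item For each instance, find an accepting tree with the fewest departures from $\omega$.
\item Return the frequencies $\hat w_e=n_e/n_v$ of these trees, with arbitrary weights where $n_v=0$.
\end{enumerate}
Step 2 takes one bottom-up pass and a traceback per instance. Let $\Delta_v$ be the repair cost of the sub-network rooted at $v$. It is $0$ at a leaf of value one and $\infty$ at a leaf of value zero, and
\begin{equation}
\label{eq:rec}
\Delta_v=\sum_c\Delta_c\ \text{ at a product node},\qquad
\Delta_v=\min_c\big(\Delta_c+\II_{c\ne\omega(v)}\big)\ \text{ at a sum node},
\end{equation}
where $c$ ranges over the children of $v$. The total time is $O(m|\cS|)$, as for one iteration of CCCP.

\begin{restatable}{theorem}{thmround}
\label{thm:round}
For every SPN, every data set of size $m$ and all weights $\bw$,
\[
\EE\,H(\hat\bw)\le10(1+\log m)L(\bw)
\qquad\text{and}\qquad
\EE\,H(\hat\bw)\le10L(\bw)\log D+m .
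\]
In particular, $H^*\le10(1+\log m)L^*$. For tree-shaped networks, $10$ can be replaced by $1$.
\end{restatable}

\noindent\textbf{Remark.} Changing the weights is essential. Dividing the weight of a child among many copies of it leaves $L(\bw)$ unchanged and can make $H(\bw)$ arbitrarily large. Hard EM started from $\hat\bw$ keeps the guarantee, since it never increases $H$. The theorem improves on the counting bound $H^*\le L^*+m\log\tau_\cS$ when $\log\tau_\cS$ is large compared with $\log m$ times the average loss. For networks with few trees, the counting bound is the better one.

\section{Worst-Case Networks}
We now show that the logarithm in Thm.~\ref{thm:round} is necessary, whatever procedure is used to choose the trees. Table~\ref{tab:summary} collects the results.

\subsection{Missing Entries}
\begin{restatable}{theorem}{thmmissing}
\label{thm:missing}
For each $m\ge2$ there are an SPN with a single sum node and $m$ instances with missing entries such that $H^*\ge(1-1/m)(1+\log m)L^*>0$.
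\end{restatable}
The network is tree-shaped, so the worst ratio for that class is $1+\log m-o(1)$. Taking $m=3$ shows that the equality $L^*=H^*$ does not extend to three instances.

\subsection{Fully Observed Data}
A gap is harder to create with fully observed data. Reading a variable on which one instance differs from the others costs the soft loss as much as the hard loss. We therefore force each instance along a route determined by a variable that is read only at the end. Product nodes fill the route with an exponentially growing number of other instances. These are indifferent to the choices along the route, which costs them nothing under the soft loss. Under the hard loss they must commit to a choice.

\begin{restatable}{theorem}{thmfull}
\label{thm:full}
For each $m=16^n$, $n\ge1$, there are an SPN of size $O(\sqrt m\log m)$ and $m$ fully observed instances such that $H^*\ge\frac{1}{102}L^*\log m>0$.
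\end{restatable}
In this example $\log D=\Theta(\log m)$, so the second bound of Thm.~\ref{thm:round} is also tight up to a constant.

\begin{table}[htb]
\centering
\caption{The largest possible value of $H^*/L^*$.}
\label{tab:summary}
\begin{tabular}{|l|l|l|}\hline
\textbf{Data} & \textbf{Networks} & \textbf{Worst ratio}\\\hline
Two distinct instances, any multiplicities & All & $1$\\\hline
At most $m$ instances & Tree-shaped & $1+\log m-o(1)$\\\hline
At most $m$ instances & All & $\Theta(\log m)$\\\hline
At most $m$ fully observed instances & All & $\Theta(\log m)$\\\hline
\end{tabular}
\end{table}

\section{Conclusion}
On two instances, maximum likelihood in an SPN is exactly a combinatorial problem about a pair of induced trees. On $m$ instances, the full sum over induced trees reduces the optimal loss by a factor $O(\log m)$, and this order is attained. These are worst-case statements about global optima, and they do not describe what either algorithm finds from an arbitrary start. We do not know whether the constant $10$ can be replaced by $1$ on every network, or whether three distinct fully observed instances can already have $H^*>L^*$.

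\newpage
\appendix

\section{Proofs for Two Instances}
A \emph{flow of value $a$ for $\bx$} assigns numbers $\mu_v,\mu_e\ge0$ to the nodes and edges so that:
\begin{itemize}
\item the root has flow $a$, and every other node has the total flow of its incoming edges;
\item the flows on the edges leaving a sum node $v$ add up to $\mu_v$;
\item every edge leaving a product node $v$ has flow $\mu_v$;
\item leaves that vanish on $\bx$ have flow zero.
\end{itemize}
The indicator of an accepting tree is a flow of value one, and hence so is any average of such indicators. In this section $\sum_v$ ranges over the sum nodes and $\sum_e$ over the edges leaving $v$.

\begin{lemma}
\label{lem:route}
If $\mu$ and $\mu'$ are flows of values $a,b>0$ for $\bx$ and $\bx'$, then
\[
\sum_v\Big[\min(\mu_v,\mu'_v)-\sum_e\min(\mu_e,\mu'_e)\Big]\ \ge\ d_\cS(\bx,\bx')\min(a,b).
\]
\end{lemma}
\begin{proof}
Let $\Omega$ be an interval of length $\min(a,b)$. Going from parents to children, we attach to each node or edge $u$ two finite unions of intervals $A_u,A'_u\subseteq\Omega$, of lengths $|A_u|\le\mu_u$ and $|A'_u|\le\mu'_u$. At the root both sets are $\Omega$. At any other node they are the unions of the sets on the incoming edges. Edges leaving a product node copy its sets. These steps respect the bounds.

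At a sum node $v$, put $s_v=\sum_e\min(\mu_e,\mu'_e)\le\min(\mu_v,\mu'_v)$. Choose disjoint sets $C_e\subseteq A_v\cap A'_v$ with $|C_e|\le\min(\mu_e,\mu'_e)$ and total length $\min(|A_v\cap A'_v|,s_v)$. The rest of $A_v$ has length at most $\sum_e(\mu_e-|C_e|)$. We can therefore enlarge the sets $C_e$ to a partition $(A_e)$ of $A_v$ with $|A_e|\le\mu_e$. In the same way we enlarge them to a partition $(A'_e)$ of $A'_v$.

Each $t\in\Omega$ defines two induced trees, $\{u:t\in A_u\}$ and $\{u:t\in A'_u\}$. Since vanishing leaves have flow zero, for almost every $t$ these trees accept $\bx$ and $\bx'$, and so split at least $d_\cS(\bx,\bx')$ times. They can split at $v$ only if $t\in(A_v\cap A'_v)\setminus\bigcup_eC_e$. This set has length $(|A_v\cap A'_v|-s_v)_+\le\min(\mu_v,\mu'_v)-s_v$. Integrating the number of splits over $t$ proves the lemma.
\end{proof}

\thmtwo*
\begin{proof}
Fix $\bw$, and suppose that $P=\Pr(\bx|\bw)$ and $P'=\Pr(\bx'|\bw)$ are positive. We first show that for all real $a,b>0$,
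\begin{equation}
\label{eq:lin}
-a\log P-b\log P'\ge d\,h(a,b).
\end{equation}
Let $\mu_u$ be $a$ times the probability that the posterior tree of $\bx$ contains $u$, and define $\mu'$ from $b$ and $\bx'$ likewise. These are flows. By (\ref{eq:chain}), the left side of (\ref{eq:lin}) equals
\[
\sum_v\sum_e\Big[\mu_e\log\frac{\mu_e}{\mu_vw_e}+\mu'_e\log\frac{\mu'_e}{\mu'_vw_e}\Big],
\]
where terms with zero flow are omitted. With the flows held fixed, this expression is smallest at $w_e=(\mu_e+\mu'_e)/(\mu_v+\mu'_v)$. It is therefore at least
\begin{equation}
\label{eq:js}
\sum_v\Big[h(\mu_v,\mu'_v)-\sum_eh(\mu_e,\mu'_e)\Big].
\end{equation}
For $s,t>0$, cutting the integral at $\theta=s/t$ gives
\[
\int_0^\infty\min(s,\theta t)\,\frac{d\theta}{\theta(1+\theta)}
=t\log\Big(1+\frac st\Big)+s\log\Big(1+\frac ts\Big)=h(s,t).
\]
The integral and $h$ both vanish if $st=0$. Apply Lemma~\ref{lem:route} to $\mu$ and $\theta\mu'$ and integrate against this measure. We find that (\ref{eq:js}) is at least $d\,h(a,b)$, which proves (\ref{eq:lin}). Hence $L^*\ge d\,h(a,b)$.

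For $d\ge1$, take $a=P^{1/d}$ and $b=P'^{1/d}$ in (\ref{eq:lin}). It becomes $(a+b)\log(a+b)\le0$, which is (\ref{eq:law}). If $PP'=0$, then (\ref{eq:law}) is trivial.

Conversely, let $\cT$ and $\cT'$ accept $\bx$ and $\bx'$ and split $d$ times. At each split, give weight $t$ to the edge of $\cT$ and $1-t$ to the edge of $\cT'$. At every other sum node of $\cT\cup\cT'$ only one edge is used, and we give it weight one. Then $\bw(\cT)=t^d$ and $\bw(\cT')=(1-t)^d$. For $d\ge1$, (\ref{eq:law}) shows that these are the full probabilities of $\bx$ and $\bx'$. Finally, $t=a/(a+b)$ gives $H^*\le d\,h(a,b)$.
\end{proof}

\thmhard*
\begin{proof}
(i) Take a 3-CNF formula with $r$ clauses, and let $K=(4r)^{\lceil1/\epsilon\rceil}$. The network has a variable $X_0$ and a block of $K$ variables for each occurrence $o$ of a literal. Thus $N=3rK+1\le K^{1+\epsilon}$. On block $o$, let $G_o$ be a product of $K$ Bernoulli nodes, and let $Z_o$ and $O_o$ be the products of indicators for the all-zero and all-one strings.

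For each variable $y$ of the formula, the sum node $A_y$ has one child per truth value of $y$. This child is the product, over the occurrences $o$ of $y$, of $G_o$ if that value makes $o$ false and of $Z_o$ otherwise. A product of one factor means the factor itself. For each clause $C$ let $B_C=\sum_{o\in C}G_o\prod_{o'\in C\setminus\{o\}}O_{o'}$. The root is
\[
\II_{X_0=0}\prod_yA_y\ +\ \II_{X_0=1}\prod_CB_C .
\]
This network is complete and decomposable and has constant height.

Trees that accept $0^N$ correspond to truth assignments. Trees that accept $1^N$ correspond to choices of one occurrence in each clause. Two such trees split at the root, at the $K$ Bernoulli nodes of each chosen occurrence that is false, and nowhere else. So $d=1$ if the formula is satisfiable, and $d\ge K+1$ otherwise. By Thm.~\ref{thm:two}, $L^*=2d\log2$, and $K\ge N^{1-\epsilon}$.

(ii) For nodes $u,v$ of equal scope, let $\delta(u,v)$ be the least number of splits between a tree rooted at $u$ that accepts $\bx$ and a tree rooted at $v$ that accepts $\bx'$. Set $\delta(u,v)=\infty$ if there is no such pair. The following cases are exhaustive.
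\begin{enumerate}
\item Both nodes are leaves. Then $\delta$ is $0$ if $u$ equals one on $\bx$ and $v$ equals one on $\bx'$, and $\infty$ otherwise.
\item Both are product nodes. Then $\delta$ is the sum of $\delta(c,c')$ over their pairs of children with equal scopes.
\item $u=v$ is a sum node. Then $\delta=\min_{c,c'}(\delta(c,c')+\II_{c\ne c'})$ over its children.
\item $u\ne v$ and at least one is a sum node. Only sum nodes have proper descendants of the same scope, so one of the two is a sum node that does not descend from the other. If it is $u$, then $\delta=\min_c\delta(c,v)$ over the children of $u$. The other case is symmetric.
\end{enumerate}
Dynamic programming over pairs of nodes yields an optimal pair of trees, and the proof of Thm.~\ref{thm:two} converts it into optimal weights.
\end{proof}

\section{Proof of the Repair and Rounding Bounds}
Fix $\bx$ and $\bw$, and let $\omega\sim\bw$. Replacing a product node by a binary tree of product nodes changes neither $\Pr(\bx|\bw)$ nor $\Delta(\bx,\omega)$, so we assume that all products are binary. The two children of a product node have no common descendant, so their repair costs are independent. Induction on (\ref{eq:rec}) gives
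\begin{equation}
\label{eq:clean}
\Pr(\Delta_v=0)=f_v .
\end{equation}

Call $v$ \emph{clean} if $\Delta_v=0$. A \emph{fork} is a product node with no clean child. A \emph{stop} is a clean node, a fork or a leaf. The \emph{walk} from $v$ moves down until it is at a stop. At a product node that is not a stop, it moves to the unique child that is not clean. At a sum node that is not a stop, it moves to a child drawn from $\bw$ with new randomness, independent of $\omega$.

For $k\ge1$, let $\cF_k$ be the $\sigma$-field generated by the values $\min(\Delta_u,k)$ at all nodes $u$. These $\sigma$-fields increase with $k$, and $\cF_1$ determines the stops and the law of the walk. Let $B_k$ consist of the nodes with $\Delta_u<k$, the sum nodes that have a child $c$ with $\Delta_c<k$, and the forks with $\Delta_u\le k$. Both children of such a fork have cost below $k$, so $B_k$ is $\cF_k$-measurable. By (\ref{eq:rec}),
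\[
B_k\subseteq\{u:\Delta_u\le k\}\subseteq B_{k+1}.
\]
Let $p_k(v)$ be the probability, given $\omega$, that the walk from $v$ visits $B_k$, counting its first and last nodes. It is $\cF_k$-measurable and nondecreasing in $k$.

\begin{lemma}
\label{lem:walk}
For every node $v$ and every $k\ge1$, $\ \EE[(\Delta_v-k)_+\mid\cF_k]\le\log(1/p_k(v))$.
\end{lemma}
\begin{proof}
Write $p_k=p_k(v)$. In the first three steps we condition on an atom of $\cF_k$ with $p_k>0$. Call a sum node \emph{free} if it lies outside $B_k$, that is, if all its children have cost at least $k$.

\emph{Step 1: the defaults at free nodes are independent and have their original laws.}
The vector $(\min(\Delta_u,k))_u$ is the unique solution of the recursion (\ref{eq:rec}) truncated at $k$. The event that it takes a prescribed value is therefore an intersection of conditions, each on a single $\omega(u)$. At a free node the truncated recursion returns $k$ for every choice of $\omega(u)$, so there the condition is void.

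\emph{Step 2: $\Delta_u\le k$ if and only if the walk from $u$ visits $B_k$ when it is made to obey $\omega$.}
This is clear for $u\in B_k$. For $u\notin B_k$ we use induction from the leaves. If $u$ is a stop, then it is a vanishing leaf or a fork, and $\Delta_u>k$. If $u$ is a product node and not a stop, then it has the same cost as the child to which the walk moves. If $u$ is a sum node, then departing at $u$ costs at least $k+1$, so $\Delta_u\le k$ if and only if $\Delta_{\omega(u)}\le k$. Together with Step 1, this gives $\Pr(\Delta_v\le k\mid\cF_k)=p_k$.

\emph{Step 3: $\Pr(p_{k+1}\ge y\mid\cF_k)\ge p_k/y$ for $p_k<y\le1$.}
List the free nodes as $u_1,\dots,u_r$, with descendants before ancestors. Let $M_t$ be the probability of visiting $B_k$ for the walk from $v$ that obeys $\omega$ at $u_1,\dots,u_t$ and moves randomly at the other sum nodes. By Steps 1 and 2,
\[
M_t=\Pr\big(\Delta_v\le k\mid\cF_k,\omega(u_1),\dots,\omega(u_t)\big).
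\]
So $(M_t)$ is a martingale with $M_0=p_k$ and $M_r\in\{0,1\}$. Let $\bar M_t\ge M_t$ be the largest value of this visiting probability when the move at $u_t$ is replaced by an arbitrary fixed child. It depends only on $\omega(u_1),\dots,\omega(u_{t-1})$.

We claim that $\bar M_t\le p_{k+1}$ for every $\omega$. Consider a run of the walk defining $\bar M_t$ that visits $B_k$, and let $u$ be its first node in $B_k\cup\{u_1,\dots,u_t\}$. If $u\in B_k$, then $u\in B_{k+1}$. If $u=u_s$, let $c$ be the next node of the run. From $c$ until it reaches $B_k$, the only sum nodes the run meets are free nodes of index below $s$, and there it obeys $\omega$. So $\Delta_c\le k$ by Step 2, and again $u\in B_{k+1}$. Up to $u$ the run has the law of the unmodified walk, which proves the claim.

Let $\sigma$ be the least $t<r$ with $\bar M_{t+1}\ge y$, and let $\sigma=r$ if there is none. This is a stopping time, and $M_\sigma<y$. If $\sigma=r$, it follows that $M_\sigma=0$. If $\sigma<r$, the claim gives $p_{k+1}\ge y$. Optional stopping now yields $p_k\le y\Pr(p_{k+1}\ge y\mid\cF_k)$.

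\emph{Step 4: summation.} By Steps 3 and 2, wherever $p_k>0$,
\[
\EE\Big[\log\frac{p_{k+1}}{p_k}\,\Big|\,\cF_k\Big]
=\int_{p_k}^1\Pr(p_{k+1}\ge y\mid\cF_k)\,\frac{dy}{y}
\ \ge\ 1-p_k=\Pr(\Delta_v>k\mid\cF_k).
\]
Apply this at every level $j\ge k$, condition on $\cF_k$, and sum over $j$. The left sides telescope to at most $\log(1/p_k)$, since $p_j\le1$. The right sides add up to $\EE[(\Delta_v-k)_+\mid\cF_k]$.
\end{proof}

Now let $\cT$ be a posterior tree of $\bx$, independent of $\omega$. Each of its nodes is the root of an accepting subtree, and so has finite repair cost. In particular its leaves are clean. We mark disjoint paths in $\cT$, called \emph{segments}. If the root is clean there are none. Otherwise a segment starts at the root. A segment follows the rules of the walk, using the choices of $\cT$ at sum nodes, until it is at a stop. It may consist of a single node. If it ends at a fork, new segments start at both children of the fork.

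Let $R$ be the number of segments that end at a clean node. When the root is not clean, $R$ is one more than the number of segments that end at a fork. So there are at most $2R$ segments in all.

\begin{lemma}
\label{lem:forks}
$\EE R\le2\lambda$, where $\lambda=\log(1/\Pr(\bx|\bw))$.
\end{lemma}
\begin{proof}
Put $g_u=1-f_u$. By (\ref{eq:clean}), a product node $u$ with children $c,c'$ is a fork with probability $g_cg_{c'}=g_c+g_{c'}-g_u$. Write $\cT(v)$ for the child that $\cT$ chooses at $v$. Counting all forks of $\cT$,
\[
\EE[R\mid\cT]\ \le\ g_{\rm root}+\sum_{\text{product nodes }u\in\cT}(g_c+g_{c'}-g_u)
\ =\sum_{\text{sum nodes }v\in\cT}\big(f_{\cT(v)}-f_v\big).
\]
The equality follows by telescoping over $\cT$, since $g$ vanishes at its leaves. Given $v\in\cT$, the mean of $f_{\cT(v)}-f_v$ is $(\sum_cw_{vc}f_c^2-f_v^2)/f_v$. The function $2t\log t-t^2$ is convex on $[0,1]$, so Jensen's inequality gives
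\[
\sum_cw_{vc}f_c^2-f_v^2\le2\sum_cw_{vc}f_c\log\frac{f_c}{f_v}=2f_v\kappa_v .
\]
The lemma follows from (\ref{eq:chain}).
\end{proof}

\thmrepair*
\begin{proof}
Denote a segment by its first and last nodes $(v,z)$, and put $k_z=\max(\Delta_z,1)$. The cost of a fork is the sum of the costs of its children, and clean nodes cost zero. Therefore
\begin{equation}
\label{eq:tele}
\Delta(\bx,\omega)=\sum_{(v,z)}(\Delta_v-\Delta_z)\ \le\ R+\sum_{(v,z)}(\Delta_v-k_z)_+ .
\end{equation}

First fix $\cT$ and average over $\omega$. The segments are determined by $\cF_1$. Since $z$ is clean or a fork, $k_z$ is the least $k$ with $z\in B_k$. So for fixed $v$, $z$ and $k$, the event that $(v,z)$ is a segment and $k_z=k$ belongs to $\cF_k$. Applying Lemma~\ref{lem:walk} on each of these events gives
\begin{equation}
\label{eq:first}
\EE\sum_{(v,z)}(\Delta_v-k_z)_+\le\EE\sum_{(v,z)}\log\frac1{p_{k_z}(v)} .
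\end{equation}

Next fix $\omega$ and average over $\cT$. For a node $v$ with $f_v>0$, let $\pi_v$ be the law of the stop at which the walk from $v$ ends. Let $\tilde\pi_v$ be the same law for the walk that uses $\tilde\bw$ in place of $\bw$. For a stop $z$, define
\[
q_v(z)=\pi_v\{z':\Delta_{z'}\le\Delta_z\}.
\]
If $\Delta_z$ is finite, every stop $z'$ with $\Delta_{z'}\le\Delta_z$ lies in $B_{k_z}$, so $p_{k_z}(v)\ge q_v(z)$. Also $\pi_v\{q_v\le t\}\le t$ for all $t\ge0$, so $\EE_{\pi_v}q_v^{-1/2}\le\int_0^1t^{-1/2}dt=2$. The Gibbs variational inequality $\EE_{\tilde\pi}\phi\le\KL(\tilde\pi\|\pi)+\log\EE_\pi e^\phi$, with $\phi=\frac12\log(1/q_v)$, gives
\begin{equation}
\label{eq:gibbs}
\EE_{z\sim\tilde\pi_v}\log\frac1{p_{k_z}(v)}\le2\,\KL(\tilde\pi_v\|\pi_v)+2\log2 .
\end{equation}
By data processing and the chain rule, $\KL(\tilde\pi_v\|\pi_v)$ is at most the expected sum of $\kappa_u$ over the sum nodes $u$ that the $\tilde\bw$-walk leaves.

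Whether a segment starts at $v$ depends only on $\omega$ and on the choices of $\cT$ at proper ancestors of $v$. Given that one does, it is distributed as the $\tilde\bw$-walk from $v$. Multiply (\ref{eq:gibbs}) by the probability that a segment starts at $v$, sum over $v$, and average over $\omega$. The segments are disjoint parts of $\cT$, so by (\ref{eq:chain}) the divergences add up to at most $\lambda$. There are at most $2R$ segments. Hence the right side of (\ref{eq:first}) is at most $2\lambda+4\log2\cdot\EE R$. With (\ref{eq:tele}) and Lemma~\ref{lem:forks},
\[
\EE\,\Delta(\bx,\omega)\le(4+8\log2)\lambda\le10\lambda .
\]

Now let $\cS$ be tree-shaped. We show by induction that $\Delta_v$ is dominated by a Poisson variable with mean $\log(1/f_v)$, read as the constant $\infty$ when $f_v=0$. This is immediate at leaves and product nodes. At a sum node with $f_v>0$, let $c^*$ be a child of largest value. The costs of the children and the default $J=\omega(v)$ are independent. On an enlarged probability space we therefore have $\Delta_c\le Y_c+Y'_c$, where the $Y_c$, the $Y'_c$ and $J$ are all independent, and $Y_c$ and $Y'_c$ are Poisson with means $\log(1/f_{c^*})$ and $\log(f_{c^*}/f_c)$.

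The event $Y'_J=0$ has probability $f_v/f_{c^*}$. On this event $\Delta_v\le Y_J$, and otherwise $\Delta_v\le1+Y_{c^*}$. The $Y_c$ are identically distributed and independent of $(J,Y'_J)$. So $\Delta_v$ is dominated by a Poisson variable with mean $\log(1/f_{c^*})$ plus an independent Bernoulli variable with mean $1-f_v/f_{c^*}$. The latter is dominated by a Poisson variable with mean $\log(f_{c^*}/f_v)$, which completes the induction.
\end{proof}

\thmround*
\begin{proof}
The loss $H(\hat\bw)$ is at most the value of (\ref{eq:cost}) for the chosen trees. A default edge $e$ leaving $v$ contributes $n_e\log(n_v/n_e)\le n_v-n_e$, which is the total count of the other edges leaving $v$. Let $E$ be the set of non-default edges with $n_e\ge1$. Then
\[
H(\hat\bw)\le\sum_{e\in E}n_e\Big(1+\log\frac m{n_e}\Big),
\qquad
\sum_{e\in E}n_e=\sum_{i=1}^m\Delta(\bx_i,\omega).
\]
By Thm.~\ref{thm:repair}, the last sum has mean at most $10L(\bw)$, and at most $L(\bw)$ if $\cS$ is tree-shaped. The first bound follows from $n_e\ge1$. The second follows from $1+\log(m/n_e)\le\log D+m/(Dn_e)$ and $|E|\le D$.
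\end{proof}

\section{Construction of the Worst-Case Networks}
\thmmissing*
\begin{proof}
The root is a sum of the $m$ products $\II_{X_j=0}\prod_{i\ne j}\II_{X_i=1}$, $j=1,\dots,m$. Instance $i$ has $X_i=1$ and all other entries missing, so its probability is $1-w_i$. Put $\ell=\log\frac m{m-1}\le\frac1{m-1}$. Uniform weights are optimal by convexity, so $L^*=m\ell$.

No child accepts all instances. So for any choice of trees, some edge has a count $n$ with $1\le n\le m-1$. Merging the other edges into one does not increase (\ref{eq:cost}), which is therefore at least $h(n,m-n)\ge h(1,m-1)=\log m+(m-1)\ell$. Hence
\[
\frac{H^*}{L^*}\ge\frac{\log m}{m\ell}+\frac{m-1}m\ge\Big(1-\frac1m\Big)(1+\log m).\qedhere
\]
\end{proof}

\thmfull*
\begin{proof}
\emph{The network.} Let $Q=\mathbb{Z}_4^n$, with unit vectors $\mathbf e_1,\dots,\mathbf e_n$. There is a variable $X_j$ for each $j\in Q$, and $2n$ further variables encode a \emph{label} in $Q$. For $0\le s\le n$ and $z\in Q$ we define nodes $V(s,z)$ and $Z(s,z)$. Their scope is the set of $X_j$ such that $j$ agrees with $z$ in the first $s$ digits. Let $V(n,z)$ be a Bernoulli node on $X_z$, and let $Z(n,z)=\II_{X_z=0}$. For $s<n$, abbreviate $V_i=V(s+1,z+i\mathbf e_{s+1})$ and $Z_i=Z(s+1,z+i\mathbf e_{s+1})$, and set
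\[
Z(s,z)=Z_0Z_1Z_2Z_3,\qquad
U(s,z)=V_2Z_3+Z_2V_3,\qquad
V(s,z)=V_0\,V_1\,U(s,z).
\]
The root is the sum over $a\in Q$ of $V(0,a)$ times the indicators of label $a$. The network is complete and decomposable and has size $O(n4^n)$.

\emph{The data.} For each $(a,j)\in Q^2$ there is one instance. It has label $a$, it has $X_j=1$, and it has $X_{j'}=0$ for $j'\ne j$. The instances are distinct and fully observed, so $L^*>0$. The \emph{route} of $(a,j)$ consists of the nodes
\[
V\big(s,(j_1,\dots,j_s,a_{s+1},\dots,a_n)\big),\qquad s=0,\dots,n .
\]
From level $s$ it proceeds to $V_i$ with $i=j_{s+1}-a_{s+1}$. Every accepting tree contains the route, by induction on $s$. Indeed, the label forces the first node. If $i\in\{0,1\}$, then $V_i$ is a factor of the current node. If $i\in\{2,3\}$, then $Z_i$ vanishes on the instance, so the tree must take the child of $U$ that contains $V_i$.

\emph{The soft loss.} Use uniform weights at the root and at the nodes $U$, and give weight $3^{-n}$ to the value one in each Bernoulli node. Every induced tree contains exactly $3^n$ Bernoulli nodes. A tree accepts $(a,j)$ if it contains the route and makes the correct choice at each of its Bernoulli nodes. So each instance has probability at least
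\[
4^{-n}\cdot2^{-n}\cdot3^{-n}(1-3^{-n})^{3^n-1}\ge24^{-n}/e ,
\]
and $L^*\le m(n+1)\log24$.

\emph{The hard loss.} Fix any accepting trees for the $m$ instances. Each $V(0,z)$ lies in $4^n$ of them. The node $V(s+1,z)$ is a child of the two product nodes $V(s,z)$ and $V(s,z-\mathbf e_{s+1})$. No induced tree contains both, since it would then contain two edges into the same node. By induction, $V(s,z)$ lies in at least $2^s4^n$ of the trees, and so does $U(s,z)$.

For each $s<n$, $z$ and $i$, exactly $4^{n-1}$ routes pass through $V(s,z)$ and proceed to $V_i$. Hence both edges leaving $U(s,z)$ have count at least $4^{n-1}$, and the larger count is at least $2^{s+1}4^{n-1}$. The contribution of $U(s,z)$ to (\ref{eq:cost}) is therefore at least
\[
h\big(4^{n-1},2^{s+1}4^{n-1}\big)\ge4^{n-1}(s+1)\log2 .
\]
Summing over $z\in Q$ and $0\le s<n$ gives $H^*\ge\frac18mn(n+1)\log2$. We conclude that
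\[
\frac{H^*}{L^*}\ge\frac{n\log2}{8\log24}=\frac{\log m}{32\log24}\ge\frac{\log m}{102}.\qedhere
\]
\end{proof}

\end{document}
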